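# Sub-Gaussian Matrix Norm Concentration at the Free Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a norm concentration inequality with the exact leading term for random matrices whose $m$ rows are conditionally sub-Gaussian. The coordinates of a row may be dependent, a row may depend on the preceding rows, and each row has its own variance proxy matrix $\Sigma_k$. With probability $1-\delta$, the operator norm exceeds the edge predicted by free probability by at most $C\sigma\sqrt{\log(2m/\delta)}$, where $\sigma^2=\max_k\|\Sigma_k\|$. This error has the optimal order and does not depend on the number of columns. The method also bounds the smallest singular value and the largest eigenvalue of a symmetric matrix. It rests on the fact that the tail bound for a single row, obtained by averaging its moment generating function, gives an approximate supermartingale as rows are added.

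## 1 Sub-Gaussian Matrix Norm Concentration Inequality

The operator norm of a random matrix governs the error of covariance estimates and the distortion of random embeddings. In many applications the matrix is built one row at a time, the rows have different distributions, and little is known about a row beyond a bound on its moment generating function (MGF). We consider the following model.

**Definition 1.1.** A random vector $X\in\mathbb R^n$ is sub-Gaussian with variance proxy $\Sigma\succeq0$ if
$$\mathbb E\,e^{\langle v,X\rangle}\le e^{v^\top\Sigma v/2},\qquad\forall v\in\mathbb R^n .$$
A random matrix $A\in\mathbb R^{m\times n}$ has *sub-Gaussian rows* with deterministic proxies $\Sigma_1,\dots,\Sigma_m$ if its rows $X_1,\dots,X_m$ are adapted to a filtration $(\mathcal F_k)$ and, given $\mathcal F_{k-1}$, the row $X_k$ is sub-Gaussian with proxy $\Sigma_k$. We write $\sigma^2=\max_k\|\Sigma_k\|$ and assume $\sigma>0$.

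For one vector with proxy $\sigma^2I$, Liu, Power and Chen [1] averaged the MGF over the sphere to prove
$$\mathbb P\Big(\|X\|\le\sigma\big(\sqrt n+\sqrt{2\log(1/\delta)}\big)\Big)\ge1-\delta;\tag{1}$$
see also [2]. Their matrix inequality needs only that the variables $u^\top Av$ be sub-Gaussian, which is weaker than Definition 1.1. However, it sees the proxies only through $\sigma$, and for $m=n$ its leading term is at least $2.21\,\sigma\sqrt n$. The benchmark for a matrix version of (1) is the Gaussian case.

**Theorem 1** (Davidson and Szarek [3]). *If $A$ has independent standard Gaussian entries, then for any $\delta\in(0,1)$,*
$$\mathbb P\Big(\|A\|\le\sqrt m+\sqrt n+\sqrt{2\log(1/\delta)}\Big)\ge1-\delta .$$

For general $\Sigma_k$, the role of $\sqrt m\pm\sqrt n$ is played by the *free edges* $s_\pm\ge0$, defined by
$$s_+^2=\inf_{\substack{K\succ0\\ \max_k\operatorname{tr}(\Sigma_kK^{-1})<1}}\lambda_{\max}\Big(K+\sum_{k=1}^m\frac{\Sigma_k}{1-\operatorname{tr}(\Sigma_kK^{-1})}\Big),\tag{2}$$
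$$s_-^2=\sup_{K\succ0}\ \lambda_{\min}\Big(\sum_{k=1}^m\frac{\Sigma_k}{1+\operatorname{tr}(\Sigma_kK^{-1})}-K\Big).\tag{3}$$
These are the extreme singular values of the free semicircular model of $A$, by a formula of Parmaksiz and van Handel [4, Corollary 1.3] that builds on Lehner [5]. Our proofs use (2) and (3) only as definitions.

Two families of techniques give nonasymptotic bounds at these edges. The first is intrinsic freeness. For independent Gaussian rows with covariances $\Sigma_k$, the results of [6, 7] give
$$\big|\,\mathbb E\|A\|-s_+\big|\le C\sqrt{\sigma s_+}\,\log^{3/4}(m+n),\tag{4}$$
and the upper bound is refined in [8]. The non-Gaussian extensions [9, 10] have errors that grow with the size of a single summand. When the coordinates of a row are dependent, the whole row is one summand. For $m\asymp n$ its length is typically comparable to $s_+$, so the edge is lost.

The second is the barrier method of Batson, Spielman and Srivastava [11], randomized by Srivastava and Vershynin [12]. It allows dependent coordinates. Chafaï and Tikhomirov [13] used it to reach the exact asymptotic edges for i.i.d. isotropic rows, and asked whether it extends to non-white covariances and to symmetric matrices. Webb and Lynch-Davies [14] recently obtained sharp nonasymptotic bounds for independent isotropic sub-Gaussian rows, including Theorem 1 when the proxy is $I$ and $m\ge n$. For independent rows with a common covariance and a regular edge, finer asymptotic results are also known [15].

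We prove that every matrix with sub-Gaussian rows satisfies
$$\mathbb P\Big(\|A\|\le s_++C\sigma\sqrt{\log(2m/\delta)}\Big)\ge1-\delta$$
with a universal constant $C$. No relation among the $\Sigma_k$ is assumed.

## 2 New Bound based on a Barrier Potential

To prove $\sum_kX_kX_k^\top\prec K_0+\sum_ka_k\Sigma_k$, the barrier method adds one row at a time and keeps the difference $K$ of the two sides positive definite. For isotropic rows it shifts $K$ by a random multiple of $I$ so as to control $\operatorname{tr}K^{-1}$. Here there are $m$ traces $\operatorname{tr}(\Sigma_jK^{-1})$ to control, and one shift cannot hold them all fixed.

We use deterministic shifts instead. For every $j$ we follow a bound on the probability that $X_j^\top K^{-1}X_j$ would be too large if row $j$ were drawn now, in the manner of a pessimistic estimator [16].

**Definition 2.1** (Barrier potential). Let $\Sigma\succeq0$ and $\Lambda,\rho>0$. For $\nu\ge0$ and $K\succ\nu\Sigma$, put
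$$f_K(\nu)=\nu\Big(\Lambda-\operatorname{tr}\big(\Sigma(K-\nu\Sigma)^{-1}\big)\Big).$$
The potential with parameters $(\Sigma,\Lambda,\rho)$ is
$$J(K)=\max\{f_K(\nu):0\le\nu\le\rho,\ K\succ\nu\Sigma\}$$
if $K\succ0$, and $J(K)=0$ otherwise.

Write $B=K^{-1/2}\Sigma K^{-1/2}$ and $\Gamma=\Gamma_K(\nu)=\nu B(I-\nu B)^{-1}$. With $G=(K-\nu\Sigma)^{-1}$, we have
$$f_K(\nu)=\nu\Lambda-\operatorname{tr}\Gamma,\qquad K^{1/2}GK^{1/2}=I+\Gamma,\qquad \nu K^{1/2}G\Sigma GK^{1/2}=\Gamma(I+\Gamma).\tag{5}$$
Thus $f_K$ is concave, $f_K(0)=0$, and the maximum defining $J$ is attained. Moreover, $J$ is nonnegative and nondecreasing in $K$.

The potential comes from the averaged MGF. Let $X$ have proxy $\Sigma$, and average its MGF over $v\sim N(0,\nu K^{-1})$ as in [2]. This gives
$$\mathbb E\,e^{\nu X^\top K^{-1}X/2}\le\det(I+\Gamma)^{1/2}\le e^{\operatorname{tr}\Gamma/2},$$
where the last step is the relaxation used in [1] to derive (1). Hence $\mathbb P(X^\top K^{-1}X\ge\Lambda)\le e^{-J(K)/2}$. For $K=\Sigma=I$ and $\rho=1$ we get $J=(\sqrt\Lambda-\sqrt n)_+^2$, which is exactly (1).

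A large potential has two consequences.

**Lemma 2.1.** *Let $0<\ell\le J(K)$. There is $\nu\in(0,\rho]$ with $K\succ\nu\Sigma$, $f_K(\nu)=\ell$ and $\|\Gamma_K(\nu)\|_F^2\le\ell$. Moreover, $\Lambda>\operatorname{tr}B$ and*
$$\Lambda-\operatorname{tr}B\ge\max\big\{2\sqrt\ell\,\|B\|_F,\ \ell\|B\|\big\}.\tag{6}$$

*Proof.* Take the smallest $\nu$ with $f_K(\nu)=\ell$. Then $f_K'(\nu)\ge0$, and
$$0\le\nu f_K'(\nu)=\nu\Lambda-\operatorname{tr}\big(\Gamma(I+\Gamma)\big)=\ell-\|\Gamma\|_F^2 .$$
Next,
$$\Lambda-\operatorname{tr}B=\frac\ell\nu+\nu\operatorname{tr}\big(B^2(I-\nu B)^{-1}\big)\ge\frac\ell\nu+\nu\|B\|_F^2 .$$
The AM–GM inequality and $\nu\|B\|<1$ give (6). ∎

The margin (6) plays the part of the regularity shifts in [13, 14]. The new point is that the margin of row $k$ will absorb the matrix $\Gamma$ of any other row $j$, by the Cauchy–Schwarz inequality. This is why the proxies need not be related.

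The rest of the argument uses only an upper tail bound for quadratic forms.

**Definition 2.2.** Fix $\kappa\ge1$, and put $M_\Sigma=\Sigma^{1/2}M\Sigma^{1/2}$. We write $X\in\mathrm{HW}(\Sigma)$ if $\mathbb EXX^\top\preceq\Sigma$ and, for all $M\succeq0$ and $r>0$,
$$\mathbb P\big(X^\top MX>\operatorname{tr}M_\Sigma+r\big)\le2\exp\Big(-\frac1\kappa\min\Big\{\frac{r^2}{\|M_\Sigma\|_F^2},\frac r{\|M_\Sigma\|}\Big\}\Big).\tag{7}$$

This one-sided Hanson–Wright condition includes the following cases.

- A sub-Gaussian vector with proxy $\Sigma$ satisfies it with $\kappa=8$. Indeed, [2] gives $\mathbb P(X^\top MX>\operatorname{tr}M_\Sigma+2\sqrt u\|M_\Sigma\|_F+2u\|M_\Sigma\|)\le e^{-u}$.
- A linear image of a vector with independent, centered, unit-variance sub-Gaussian coordinates satisfies it with $\Sigma$ equal to its *true covariance*. Here $\kappa$ depends only on the largest proxy of the coordinates [17].

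If $X\in\mathrm{HW}(\Sigma)$, then $PX\in\mathrm{HW}(P\Sigma P^\top)$ for any matrix $P$. Since $\|M_\Sigma\|\le\|M_\Sigma\|_F\le\operatorname{tr}M_\Sigma$, the variables
$$\frac{X^\top MX}{\operatorname{tr}M_\Sigma}\qquad\text{and}\qquad\frac{(X^\top MX-\operatorname{tr}M_\Sigma)_+}{\|M_\Sigma\|_F}\tag{8}$$
have exponential tails with constants depending only on $\kappa$.

From now on we assume only that $X_k$ is $\mathcal F_k$-measurable and belongs to $\mathrm{HW}(\Sigma_k)$ given $\mathcal F_{k-1}$. The letter $C$ denotes constants depending only on $\kappa$.

The next lemma is the one-step estimate. In its application, $Z$ is the new potential, $\bar U/h$ is the gain from the deterministic shift, and $U/p_\tau$ is the loss from the new row. The parameter $\tau$ lets us retreat from $\nu$ to $(1-\tau)\nu$ when that row is unusually large.

**Lemma 2.2.** *There are $c,L_0>0$, depending only on $\kappa$, with the following property. Let $\xi\in\mathrm{HW}(D)$, $\Gamma\succeq0$, $L\ge L_0$, $h,\theta>0$, $0\le b\le\theta$ and $0\le\ell\le2L$. Assume*
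$$\|\Gamma\|_F^2\le2L,\qquad2\sqrt L\,\|D\|_F\le\theta,\qquad L\|D\|\le\theta.\tag{9}$$
*For $\tau\in[0,1]$, put*
$$\Gamma_\tau=(1-\tau)\Gamma(I+\tau\Gamma)^{-1},\qquad p_\tau=h+\theta+\operatorname{tr}D-\xi^\top(I+\Gamma_\tau)\xi,$$
$$U=b+\xi^\top\Gamma(I+\Gamma)\xi,\qquad\bar U=b+\operatorname{tr}\big(D\Gamma(I+\Gamma)\big).$$
*Suppose that a random variable $Z\ge0$ satisfies*
$$Z\ge(1-\tau)\Big(\ell+\frac{\bar U}h\Big)-\frac U{p_\tau}\qquad\text{for every $\tau$ with }p_\tau>0.\tag{10}$$
*Then $\mathbb E\,e^{-cZ}\le e^{-c\ell}+2e^{-2cL}$.*

*Proof.* Put $F=\|D^{1/2}(I+\Gamma)D^{1/2}\|_F$, so that $F\le\|D\|_F+\|D\|\|\Gamma\|_F$. By (9) and the Cauchy–Schwarz inequality,
$$\operatorname{tr}(D\Gamma)\le\frac\theta{\sqrt2}\le\frac{3\theta}4,\qquad\operatorname{tr}\big(D\Gamma(I+\Gamma)\big)\le3\theta,\qquad F\le\frac{2\theta}{\sqrt L}.\tag{11}$$
Define
$$g=h+\theta-\operatorname{tr}(D\Gamma),\qquad\eta=\frac\theta{4g},\qquad\mu=\frac{\bar U}g .$$
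Then $g\ge h+\theta/4$, so $\eta\in(0,1)$ and $h\le(1-\eta)g$. It follows that
$$\frac{\bar U}h\ge(1+\eta)\mu,\qquad\mu\le16\eta,\qquad\frac Fg\le\frac{8\eta}{\sqrt L},\qquad\frac{\|D\|}g\le\frac4L.\tag{12}$$

*Choice of $\tau$.* Let $\mathcal E=\{\|\xi\|^2\le\operatorname{tr}D+g/4\}$. Let $T$ be the least $\tau\in[0,1]$ for which $\xi^\top\Gamma_\tau\xi\le\operatorname{tr}(D\Gamma)+g/4$. It exists because $\Gamma_1=0$.

We have $0\preceq\Gamma_\tau\preceq\Gamma$ and $\|\Gamma_\tau\|\le1/\tau$. Apply (7) with $r=g/4$ to $M=I$ and to $M=\Gamma_\tau$. In both cases $\|M_D\|_F\le F$, so (12) gives
$$\mathbb P(\mathcal E^c)\le2e^{-c_1L},\qquad\mathbb P(T>\tau)\le2e^{-c_1L\tau},\qquad c_1=\frac1{1024\kappa}.\tag{13}$$
The number $F_0=\|D^{1/2}\Gamma D^{1/2}\|_F$ is at most $\min\{F,\bar U\}$. By (7) with $M=\Gamma$, we have $\mathbb P(T>0)\le C(F_0/g)^8$. Hence
$$\mathbb P(T>0)^{1/4}\le\frac{CF\bar U}{g^2}\le\frac{C\mu\eta}{\sqrt L}.\tag{14}$$

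Put $W=\big(\xi^\top(I+\Gamma)\xi-\operatorname{tr}(D(I+\Gamma))\big)_+$. On $\mathcal E$ we have $p_T\ge g-\min\{W,g/2\}>0$, and therefore
$$\frac U{p_T}\le Y:=\frac Ug\Big(1+\min\Big\{\frac{2W}g,1\Big\}\Big).$$
Take $L_0\ge32$, so that $\ell+(1+\eta)\mu\le3L$. Then (10) and (12) yield
$$Z\ge\ell+(1+\eta)\mu-3LT-Y\qquad\text{on }\mathcal E.\tag{15}$$

*Exponential moment.* We have $\mathbb EU\le\bar U$. By (8), $\mathbb EU^2\le C\bar U^2$ and $\mathbb EW^2\le CF^2$. The Cauchy–Schwarz inequality and (12) give
$$\mathbb EY\le\mu\big(1+C\eta/\sqrt L\big).$$
Also $Y\le2U/g$ and $\mu\le16$. Thus (8) and (13) show that, for all $c$ below a threshold depending only on $\kappa$,
$$\mathbb E(Y^2e^{cY})\le C\mu^2,\qquad\mathbb E\,e^{2cY}\le C,\qquad\mathbb E\,e^{12cLT}\le C,$$
with $C$ independent of $c$. Using Hölder's inequality, (14), $\mu\le16\eta$, and $e^x\le1+x+x^2e^x$ for $x\ge0$, we obtain
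$$\begin{aligned}\mathbb E\,e^{c(Y+3LT)}&\le\mathbb E\,e^{cY}+(\mathbb E\,e^{2cY})^{1/2}(\mathbb E\,e^{12cLT})^{1/4}\,\mathbb P(T>0)^{1/4}\\&\le1+c\mu+C\mu\eta\,(c^2+L^{-1/2}).\end{aligned}$$
Choose $c\le c_1/2$ small, and then $L_0$ large, so that $C(c^2+L_0^{-1/2})\le c$. The right-hand side is then at most $e^{c(1+\eta)\mu}$. Together with (15), this gives $\mathbb E(e^{-cZ}\mathbf 1_{\mathcal E})\le e^{-c\ell}$. On $\mathcal E^c$ we use $Z\ge0$ and (13). ∎

A stopping argument turns the one-step estimate into a bound for the whole process.

**Lemma 2.3.** *Let $c,L>0$, let $J_1,\dots,J_m$ be potentials, and let $K_0,\dots,K_m$ be adapted symmetric matrices with $J_j(K_0)\ge2L$ for all $j$. Suppose that for all $j,k$, on the event $\{\min_iJ_i(K_{k-1})\ge L\}$,*
$$\mathbb E\big(e^{-cJ_j(K_k)}\mid\mathcal F_{k-1}\big)\le e^{-c\min\{J_j(K_{k-1}),2L\}}+2e^{-2cL}.\tag{16}$$
*Then all the $K_k$ are positive definite with probability at least $1-4m^2e^{-cL}$.*

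*Proof.* Let $N$ be the first $k$ with $\min_iJ_i(K_k)<L$, and let $\Phi_k=\sum_je^{-cJ_j(K_{k\wedge N})}$. Then $\Phi_0\le me^{-2cL}$, and (16) gives $\mathbb E\Phi_k\le\mathbb E\Phi_{k-1}+3me^{-2cL}$. Hence $\mathbb E\Phi_m\le4m^2e^{-2cL}$.

On $\{N\le m\}$ we have $\Phi_m\ge e^{-cL}$, so Markov's inequality gives $\mathbb P(N\le m)\le4m^2e^{-cL}$. Finally, a matrix with positive potential is positive definite. ∎

In all the theorems below, $\delta\in(0,1)$ and
$$t=C_\kappa\sqrt{\log(2m/\delta)},\qquad L=t^2/2.\tag{17}$$
The constant $C_\kappa$ depends only on $\kappa$ and is large enough that $L\ge L_0$ and $4m^2e^{-cL}\le\delta$. For sub-Gaussian rows it is universal.

**Theorem 2.** *Fix $K\succ0$ and $\rho>0$ such that $\Lambda_k:=\operatorname{tr}(\Sigma_kK^{-1})+t^2/\rho<1$ for all $k$. With probability at least $1-\delta$, simultaneously for all $k\le m$,*
$$\sum_{i\le k}X_iX_i^\top\prec K+\rho\sigma^2I+\sum_{i\le k}\frac{\Sigma_i}{1-\Lambda_i}.\tag{18}$$

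*Proof.* Let $J_j$ be the potential with parameters $(\Sigma_j,\Lambda_j,\rho)$, and define
$$K_0=K+\rho\sigma^2I,\qquad K_k=K_{k-1}+\frac{\Sigma_k}{1-\Lambda_k}-X_kX_k^\top .$$
Since $K_0-\rho\Sigma_j\succeq K$, the choice $\nu=\rho$ gives $J_j(K_0)\ge t^2=2L$. By Lemma 2.3, it remains to prove (16).

Fix $j,k$, condition on $\mathcal F_{k-1}$, and assume $\min_iJ_i(K_{k-1})\ge L$. The symbols $f$ and $\Gamma$ refer to the potential $J_j$. Put $\ell=\min\{J_j(K_{k-1}),2L\}$, and take $\nu$ from Lemma 2.1 applied to $J_j$ at $K_{k-1}$. Define
$$h=1-\Lambda_k,\qquad\tilde K=K_{k-1}+\Sigma_k/h,\qquad\Gamma=\Gamma_{\tilde K}(\nu),\qquad b=0,$$
$$\xi=\tilde K^{-1/2}X_k,\qquad D=\tilde K^{-1/2}\Sigma_k\tilde K^{-1/2},\qquad\theta=\Lambda_k-\operatorname{tr}D .$$

We first check (9). The matrix $\tilde K^{-1/2}\Sigma_j\tilde K^{-1/2}$ has the same eigenvalues as $\Sigma_j^{1/2}\tilde K^{-1}\Sigma_j^{1/2}$, which is dominated by $\Sigma_j^{1/2}K_{k-1}^{-1}\Sigma_j^{1/2}$. Hence
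$$\|\Gamma\|_F^2\le\|\Gamma_{K_{k-1}}(\nu)\|_F^2\le2L .$$
The other two conditions, and $\theta>0$, follow from Lemma 2.1 applied to $J_k(\tilde K)\ge L$.

We next check (10). For $P,Q\succ0$,
$$P^{-1}\succeq Q^{-1}+Q^{-1}(Q-P)Q^{-1},\tag{19}$$
because the difference of the two sides is $(P^{-1}-Q^{-1})P(P^{-1}-Q^{-1})$. Take $P=K_{k-1}-\nu\Sigma_j$ and $Q=\tilde K-\nu\Sigma_j$. By (5),
$$f_{\tilde K}(\nu)\ge\ell+\frac\nu h\operatorname{tr}\big(\Sigma_jQ^{-1}\Sigma_kQ^{-1}\big)=\ell+\frac1h\operatorname{tr}\big(D\Gamma(I+\Gamma)\big).\tag{20}$$
Let $\nu'=(1-\tau)\nu$. Then $\Gamma_{\tilde K}(\nu')=\Gamma_\tau$ and $p_\tau=1-X_k^\top(\tilde K-\nu'\Sigma_j)^{-1}X_k$. If $p_\tau>0$, then $K_k\succ\nu'\Sigma_j$, and the Sherman–Morrison formula gives
$$f_{K_k}(\nu')=f_{\tilde K}(\nu')-\frac{\xi^\top\Gamma_\tau(I+\Gamma_\tau)\xi}{p_\tau}\ge(1-\tau)f_{\tilde K}(\nu)-\frac U{p_\tau}.$$
The inequality uses the concavity of $f_{\tilde K}$, together with the fact that $\Gamma_\tau$ commutes with $\Gamma$ and $\Gamma_\tau\preceq\Gamma$.

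In view of (20), the variable $Z=J_j(K_k)$ satisfies (10). Lemma 2.2 now gives (16). ∎

Optimizing over $K$ and $\rho$ yields our main inequality.

**Theorem 3.** *For any $\delta\in(0,1)$,*
$$\mathbb P\Big(\|A\|\le s_++C_\kappa\,\sigma\sqrt{\log(2m/\delta)}\Big)\ge1-\delta .$$

*Proof.* Let $r>s_+$. Choose $K$ admissible in (2) with value at most $r^2$, and write $\phi_k=\operatorname{tr}(\Sigma_kK^{-1})$. Put
$$\alpha=1+\frac{\sigma t}r,\qquad\rho\sigma^2=\sigma t(r+\sigma t),$$
so that $t^2/\rho=1-1/\alpha$. Apply Theorem 2 with $\alpha K$ in place of $K$. Then $1-\Lambda_k=(1-\phi_k)/\alpha>0$, and (18) gives
$$\|A\|^2\le\alpha r^2+\rho\sigma^2=(r+\sigma t)^2$$
with probability at least $1-\delta$. Let $r\downarrow s_+$. ∎

For an explicit form, set
$$\sigma_1=\Big\|\sum_k\Sigma_k\Big\|^{1/2},\qquad\sigma_2=\max_k(\operatorname{tr}\Sigma_k)^{1/2}.$$
Taking $K=\sigma_2(\sigma_1+\sigma_2)I$ in (2) shows that $s_+\le\sigma_1+\sigma_2$. Hence
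$$\mathbb P\big(\|A\|\le\sigma_1+\sigma_2+\sigma t\big)\ge1-\delta .$$
When all proxies equal $\sigma^2I$, the leading term is $\sigma(\sqrt m+\sqrt n)$.

Both terms in Theorem 3 are optimal. By (4), independent Gaussian rows attain $s_+$ to leading order whenever $\sigma\log^{3/2}(m+n)\ll s_+$.

For the error term, take independent rows that are standard Gaussian on disjoint blocks of $d$ coordinates. Then $\sigma=1$ and $s_+\le\sqrt d+1$, while $\|A\|$ is the maximum of $m$ independent $\chi_d$ variables. For $\delta\le1/2$ and large $m/\delta$, its $(1-\delta)$-quantile exceeds $\sqrt d$ by a constant multiple of $\sqrt{\log(m/\delta)}$, uniformly in $d$.

Thus the term $\log m$ is necessary for unequal proxies, although [14] avoids it for isotropic rows. Compared with the upper bound in (4), Theorem 3 removes Gaussianity and independence, and replaces $\sqrt{\sigma s_+}\log^{3/4}(m+n)$ by $\sigma\sqrt{\log(2m)}$.

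## 3 Generalization to the Smallest Singular Value and to Symmetric Matrices

A proxy alone cannot bound $s_{\min}(A)=\min_{\|v\|=1}\|Av\|$ from below, since $A=0$ is allowed. It is enough to require that $\Sigma_k$ be the true conditional second moment. No lower tail estimate for quadratic forms is needed.

**Theorem 4.** *Assume in addition that $\mathbb E(X_kX_k^\top\mid\mathcal F_{k-1})=\Sigma_k$. Fix $K\succ0$ and $\rho>0$, and put $\Lambda_k=\operatorname{tr}(\Sigma_kK^{-1})+t^2/\rho$. With probability at least $1-\delta$, simultaneously for all $k\le m$,*
$$\sum_{i\le k}X_iX_i^\top\succ\sum_{i\le k}\frac{\Sigma_i}{1+\Lambda_i}-K-\rho\sigma^2I.\tag{21}$$
*Consequently, $\mathbb P\big(s_{\min}(A)\ge s_--\sigma t\big)\ge1-\delta$.*

*Proof.* Define $J_j$ and $K_0$ as in the proof of Theorem 2, and put
$$K_k=K_{k-1}-\frac{\Sigma_k}{1+\Lambda_k}+X_kX_k^\top .$$
We verify (16), with possibly different constants $c,L_0$ and a correspondingly larger $C_\kappa$.

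Fix $j,k$, condition on $\mathcal F_{k-1}$, and choose $\ell$ and $\nu$ as before. Put
$$\Gamma=\Gamma_{K_{k-1}}(\nu),\qquad D=K_{k-1}^{-1/2}\Sigma_kK_{k-1}^{-1/2},\qquad\theta=\Lambda_k-\operatorname{tr}D .$$
Lemma 2.1 gives (9), and hence (11). Write
$$a=\frac1{1+\Lambda_k},\qquad\eta=a\theta\in(0,1),\qquad\varepsilon=\frac{2\eta}{\sqrt L}\le\frac12,\qquad G=(K_{k-1}-\nu\Sigma_j)^{-1}.$$

By (5) and (11), $a\|\Sigma_k^{1/2}G\Sigma_k^{1/2}\|_F\le\varepsilon$. Thus $\tilde G=(G^{-1}-a\Sigma_k)^{-1}$ is positive definite and $\tilde G\preceq G/(1-\varepsilon)$. The identity
$$\tilde G\Sigma_k^{1/2}=G\Sigma_k^{1/2}\big(I-a\Sigma_k^{1/2}G\Sigma_k^{1/2}\big)^{-1}$$
also gives $\tilde G\Sigma_k\tilde G\preceq4G\Sigma_kG$. Put $U=\nu X_k^\top\tilde G\Sigma_j\tilde GX_k$ and $\mu=a\,\mathbb EU$. By (5) and (11),
$$\mu=a\nu\operatorname{tr}(\Sigma_j\tilde G\Sigma_k\tilde G)\le12\eta .$$

Inequality (19) gives $\nu\operatorname{tr}(\Sigma_j(\tilde G-G))\le\mu$. By the Sherman–Morrison formula,
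$$J_j(K_k)\ge\ell-\mu+\frac U{1+X_k^\top\tilde GX_k}.$$
Let $W=(X_k^\top GX_k-\operatorname{tr}(\Sigma_kG))_+$. By (11), $\operatorname{tr}(\Sigma_kG)\le\Lambda_k-\theta/4$. Therefore
$$J_j(K_k)\ge\ell-\mu+Y,\qquad Y=\frac{(1-\varepsilon)aU}{1-\eta/4+aW}.$$

We have $0\le Y\le2aU$ and $Y\ge(1-\varepsilon)aU(1+\eta/4-aW)$. By (8), $\mathbb E(aU)^2\le C\mu^2$ and $\mathbb E(aW)^2\le C\varepsilon^2$. It follows that
$$\mathbb E\,e^{-cY}\le1-c\,\mathbb EY+c^2\,\mathbb EY^2\le1-c\mu-c\mu\eta\Big(\frac14-\frac C{\sqrt L}-Cc\Big)\le e^{-c\mu}$$
for small $c$ and large $L_0$. This proves (16), and Lemma 2.3 gives (21).

For the last claim we may assume $s_->\sigma t$. Let $\sigma t<r<s_-$, and choose $K$ in (3) with value at least $r^2$. Put $\alpha=1-\sigma t/r$ and $\rho\sigma^2=\sigma t(r-\sigma t)$, and apply (21) with $\alpha K$ in place of $K$. Then $1+\Lambda_k=(1+\operatorname{tr}(\Sigma_kK^{-1}))/\alpha$, so
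$$s_{\min}(A)^2\ge\alpha r^2-\rho\sigma^2=(r-\sigma t)^2$$
with probability at least $1-\delta$. Let $r\uparrow s_-$. ∎

Theorems 2 and 4 together give a covariance bound with explicit leading constants. Under the assumptions of Theorem 4, with probability at least $1-2\delta$,
$$\Big\|\sum_{k=1}^m(X_kX_k^\top-\Sigma_k)\Big\|\le2\sigma_1\beta+\beta^2,\qquad\beta=\sigma_2+\sigma t .$$
To see this, take $K=(\sigma_2\beta/\Lambda)I$ and $\rho\sigma^2=\sigma t\beta/\Lambda$. Then $\Lambda_k\le\Lambda$ and $K+\rho\sigma^2I=(\beta^2/\Lambda)I$. Now use $\Lambda=\beta/(\sigma_1+\beta)$ in (18) and $\Lambda=\beta/\sigma_1$ in (21).

We turn to symmetric matrices, where each new row causes an indefinite update of rank two. Let $(v_{ik})$ be a symmetric $m\times m$ array of nonnegative numbers with zero diagonal, and let $d_1,\dots,d_m\in\mathbb R$. For this variance profile, Lehner's formula for the free edge [5, 7] reads
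$$\lambda_+=\inf_{y\in(0,\infty)^m}\max_k\Big(d_k+\frac1{y_k}+\sum_iv_{ik}y_i\Big).$$

**Theorem 5.** *Let $H$ be a symmetric $m\times m$ random matrix with zero diagonal. Assume that $X_k=(H_{1k},\dots,H_{k-1,k},0,\dots,0)$ is $\mathcal F_k$-measurable and, given $\mathcal F_{k-1}$, belongs to $\mathrm{HW}(\Sigma_k)$, where $\Sigma_k=\operatorname{diag}(v_{1k},\dots,v_{k-1,k},0,\dots,0)$. With $\sigma^2=\max_{i,k}v_{ik}$,*
$$\mathbb P\Big(\lambda_{\max}\big(\operatorname{diag}(d)+H\big)\le\lambda_++3\sigma t\Big)\ge1-\delta .$$

*Proof.* Scale so that $\sigma=1$, and fix $y\in(0,\infty)^m$. Put $\Lambda_j=\sum_{i<j}v_{ij}y_i+t$, and let $J_j$ have parameters $(\Sigma_j,\Lambda_j,t)$. Define $K_0=\operatorname{diag}(1/y_i+t)$ and
$$K_k=K_{k-1}+y_k\Sigma_k+(\Lambda_k+t)e_ke_k^\top-e_kX_k^\top-X_ke_k^\top .$$
The choice $\nu=t$ gives $J_j(K_0)\ge2L$. Moreover,
$$K_m=\operatorname{diag}\Big(\frac1{y_k}+\sum_iv_{ik}y_i+3t\Big)-H .$$
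It therefore suffices to prove (16), apply Lemma 2.3, and let $y$ approach the infimum.

Fix $j,k$, and put $\tilde K=K_{k-1}+y_k\Sigma_k$. Define $\ell,\nu,\Gamma,\xi,D$ as in the proof of Theorem 2. The vector $e_k$ is orthogonal to $X_k$. It is an eigenvector of $\tilde K$ with eigenvalue $1/y_k+t$, and of $\Sigma_j$ with some eigenvalue $w\in[0,1]$. Set
$$h(u)=\frac1{y_k}+t-uw,\qquad h=h(\nu),\qquad b=\nu w,\qquad\theta=\Lambda_k+t-\operatorname{tr}D .$$
As before, (9) holds. Since $\nu\le t$, we also have $b\le\theta$ and $1/h\le y_k$.

The function $\hat f(u)=f_{\tilde K}(u)+uw/h(u)$ is obtained from the first formula in (5) by deleting the eigenvalue that belongs to $e_k$. It is therefore concave and vanishes at $0$. The computation (20), with shift $y_k\Sigma_k$, gives
$$\hat f(\nu)\ge\ell+y_k\operatorname{tr}\big(D\Gamma(I+\Gamma)\big)+\frac bh\ge\ell+\frac{\bar U}h .$$

Let $\nu'=(1-\tau)\nu$ and $G=(\tilde K-\nu'\Sigma_j)^{-1}$. The Schur complement at the entry $(k,k)$ of $K_k-\nu'\Sigma_j$ is
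$$p=h(\nu')+\Lambda_k+t-X_k^\top GX_k\ \ge\ p_\tau .$$
If $p_\tau>0$, this matrix is positive definite, and block inversion gives
$$(K_k-\nu'\Sigma_j)^{-1}=G-\frac{e_ke_k^\top}{h(\nu')}+\frac{(GX_k+e_k)(GX_k+e_k)^\top}p .$$
Since $e_k^\top\Sigma_jGX_k=0$, we obtain
$$f_{K_k}(\nu')=\hat f(\nu')-\frac{\xi^\top\Gamma_\tau(I+\Gamma_\tau)\xi+\nu'w}p\ge(1-\tau)\hat f(\nu)-\frac U{p_\tau}.$$
Thus $Z=J_j(K_k)$ satisfies (10), and Lemma 2.2 gives (16). ∎

Theorem 5 covers in particular the inhomogeneous Wigner matrices $H_{ik}=\sqrt{v_{ik}}\,\zeta_{ik}$, where the $\zeta_{ik}$, $i<k$, are independent, centered, of unit variance and uniformly sub-Gaussian. For rows satisfying (7), Theorems 3–5 answer the two questions of [13] recalled in Section 1.

## 4 Conclusion

We have shown that the norm of a matrix with conditionally sub-Gaussian rows is at most the free edge, up to an additive error of optimal order. The rows need not be independent or identically distributed, and their coordinates may be dependent. The proof turns the vector tail bound given by the averaged MGF into a barrier potential, with one potential for each row. The same potential controls the smallest singular value and symmetric matrices with a variance profile.

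We have not optimized the constant $C_\kappa$, and we do not prove a matching lower bound on $\|A\|$ for non-Gaussian rows. Symmetric matrices whose rows have non-diagonal proxies are also not covered by our argument.
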